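# What Safe Free-Riding Can and Cannot Destroy in Multi-Winner Approval Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinay and Gonen showed that under Proportional Approval Voting (PAV), a voter who knows about a $1/k$ fraction of the ballots may be able to free-ride without risk. They raise this threshold by weakening Justified Representation (JR). We ask how much proportionality safe free-riding actually destroys, measured on the voters' *true* ballots. Voters act in some order and may know any ballots already cast. Any number of them may drop approved candidates, provided that doing so cannot lower their own number of approved winners.

In this model JR survives exactly under PAV, sequential Phragmén and the Method of Equal Shares. Under PAV, the axiom PJR+ survives with its quota doubled, provided there are at least as many voters as seats, although exact PJR can fail. In contrast, PAV can violate EJR+ by an arbitrarily large factor. EJR+ survives exactly under PAV and Equal Shares when every dropped candidate is separately safe to drop.

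## 1 Introduction

A proportional committee rule gives less weight to voters who are already represented. A voter can exploit this by hiding an approval of a likely winner, which is known as *free-riding*. Peters [10] proved that, under mild conditions, every proportional rule sometimes rewards this behavior.

A cautious voter free-rides only if no completion of the ballots she knows makes her regret it [5, 6]. The RAT-degree of Hartman, Segal-Halevi and Tao [8] counts the ballots she must know. Sinay and Gonen [13] placed this degree at roughly $n/k$ for PAV, with $n$ voters and $k$ seats. They then proposed the rules $d$-RPAV, which have a higher guaranteed degree, and whose JR guarantee requires groups $d$ times as large.

The degree tells us when manipulation begins, but not what it does to the outcome. Before giving up proportionality to prevent free-riding, a designer needs to know how much would be lost by permitting it. Safety alone does not answer this. It protects only the manipulator, and only against her own deviation. She may evict another voter's representative, and many manipulators together may conceal a cohesive group from the rule.

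### Our Contributions

We place no bound on the number of manipulators or on the number of ballots they know. We assume that they only drop candidates, and that what they know concerns ballots already cast. Example 1 shows that the second assumption is needed.

**JR requires no trade-off.** Safe free-riding preserves JR under every JR rule that is independent of losers (Theorem 1). This covers PAV, sequential Phragmén and Equal Shares. By the JR yardstick of [13], PAV with risk-avoiding voters thus has a better guarantee than the one proved there for $d$-RPAV, $d>1$, with sincere voters. If each omission is separately safe, as in the manipulations exhibited in [13], PAV and Equal Shares even keep EJR+.

**Collective entitlements survive within a factor of two.** Under PAV, a group of at least $(2\ell-1)n/k+1$ voters who approve a common loser always has at least $\ell$ winners on its true ballots taken together (Theorem 2). Some loss is unavoidable, since exact PJR can fail (Theorem 4).

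**Individual entitlements can collapse.** Under PAV, safe and profitable free-riding can leave a group of arbitrarily many quotas with a common loser, while every member approves only a constant number of winners (Theorem 3). So no fixed relaxation of the quota preserves EJR+.

Our notion of safety compares numbers of approved winners. It permits more manipulations than the superset criterion of [13]. The positive results therefore hold under both criteria, while Theorems 3 and 4 are proved only for ours.

**Technique.** Safety lets us rewrite the ballots of later voters. For Theorem 2, we have the last members of a group secure all its winners. The other members can then be made sincere without changing the committee. For the lower bounds, we must verify safety against unknown voters who are numerous enough to elect candidates of their choice. We do this by building switches into the PAV objective and replicating them so often that these voters cannot obstruct every copy.

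**Earlier work.** Proportionality with respect to true preferences has been studied by Lee [9] for committees and by Borodin and Lueger [2] for online temporal voting. The latter use the observation that a voter who profits from a lie is represented. Our voters need not profit in the realized election. Slinko and White [14] study how manipulations that help individually can backfire together, which is the effect behind Example 1.

### Organization

Section 2 sets up the model. Section 3 gives the guarantees, Section 4 their limits, and Section 5 the remaining questions. The appendices contain complete proofs.

## 2 Preliminaries

### 2.1 Problem Definition

There are candidates $C$, voters $N=\{1,\dots,n\}$, and a committee size $k<|C|$. A ballot is a nonempty proper subset of $C$. A rule $\mathcal R$ maps each profile of ballots to a committee of size $k$.

### 2.2 Rules

Let $H(x)=\sum_{j=1}^x 1/j$. On a profile $A$, PAV selects a committee $X$ maximizing $\sum_i H(|A_i\cap X|)$. Ties are broken by a fixed order on committees.

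A rule is *independent of losers* (cf. [7]) if deleting an approval of an unelected candidate never changes the outcome. PAV has this property, because the deletion preserves the winner's score and raises no other score. So do sequential Phragmén [3] and Equal Shares [11] completed by sequential Phragmén, with a fixed tie-breaking order on candidates. There the deletion only makes a candidate that was never chosen harder to buy.

### 2.3 Definitions of Safe Free-Riding

Voters act in the order $1,\dots,n$. Voter $i$ has a true ballot $P_i$ and casts a ballot $A_i\subseteq P_i$. A *completion* for $i$ is any list $Q$ of ballots for the voters after $i$.

**Definition 1 (Safe profile).** The ballot $A_i$ is *safe* if, for every completion $Q$,
$$|\mathcal R(A_{<i},A_i,Q)\cap P_i|\ \ge\ |\mathcal R(A_{<i},P_i,Q)\cap P_i|.$$
It is *profitable* if the inequality is strict for some $Q$. The profile $A$ is safe if all its ballots are.

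Sincere ballots are safe. A ballot that is safe given only some earlier ballots, or only their tally, is also safe given all of them. Definition 1 therefore covers every acyclic pattern of who knows whose cast ballot.

**Definition 2 (Separately safe profile).** The profile $A$ is *separately safe* if, for every $i$, every $c\in P_i\setminus A_i$ and every completion $Q$,
$$c\in\mathcal R(A_{<i},A_i\cup\{c\},Q)\ \Longrightarrow\ c\in\mathcal R(A_{<i},A_i,Q).$$

This holds if voters drop only candidates who are certain to win anyway. It also holds for drops of a single candidate that are safe in the sense of [13].

### 2.4 Definitions of Proportionality

**Definition 3 ([4], with a relaxed quota).** Consider all integers $\ell\ge1$, candidates $c\notin W$, and groups $S$ of at least $\alpha\ell n/k$ voters who approve $c$. The committee $W$ satisfies

- *$\alpha$-PJR+* if always $|W\cap\bigcup_{i\in S}P_i|\ge\ell$;
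- *$\alpha$-EJR+* if always $|W\cap P_i|\ge\ell$ for some $i\in S$.

We omit $\alpha$ when it equals $1$. JR [1] is the case $\alpha=\ell=1$. PJR [12] and EJR [1] require the respective conclusions for groups of at least $\ell n/k$ voters with $\ell$ commonly approved candidates. They are implied by PJR+ and EJR+, respectively. PAV and Equal Shares satisfy EJR+, and sequential Phragmén satisfies PJR+ [4].

## 3 Guarantees That Survive Safe Free-Riding

Throughout this section, $P$ is the true profile, $A$ is the cast profile, and $W=\mathcal R(A)$.

**Theorem 1.** *Let $\mathcal R$ be independent of losers.*

1. *If $\mathcal R$ satisfies JR and $A$ is safe, then $W$ satisfies JR for $P$.*
2. *If $\mathcal R$ satisfies EJR+ (or PJR+) and $A$ is separately safe, then $W$ satisfies the same axiom for $P$.*

*Proof sketch.* Restore the relevant approvals from the last voter to the first. Each step adds approvals only to losers, so the committee stays the same. See Appendix A.

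For general safe drops this argument stops at JR. Restoring the ballot of a represented voter may cost her a winner and change the rest of the committee. Under PAV, we can prevent this by setting aside part of the group.

**Theorem 2.** *Let $\mathcal R$ be PAV and let $A$ be safe. For a group $S$, put $U=W\cap\bigcup_{i\in S}P_i$. Let $\lambda=0$ if $U=\emptyset$, and $\lambda=\lfloor |U|n/(k+1)\rfloor+1$ otherwise.*

1. *If $|S|\ge\lambda$, then $W$ is the PAV outcome of a profile in which all but the last $\lambda$ members of $S$ vote sincerely.*
2. *If all members of $S$ truly approve some $c\notin W$ and $|S|\ge(2\ell-1)n/k+1$, then $|U|\ge\ell$.*

*In particular, if $n\ge k$, then $W$ satisfies $2$-PJR+ for $P$.*

*Proof sketch.* Let the last $\lambda$ members vote for $U$. This keeps $W$ and secures $U$ whatever the others do. An earlier member who becomes sincere can now lose no winner, and by safety she can gain none. Under PAV this forces the entire committee to stay the same. See Appendix A.

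Both theorems need the known ballots to have been cast. Knowledge of other voters' preferences is different.

**Example 1.** Let $k\ge2$ and $n\ge4k$. Each of $n-k+1$ voters approves $\{a,b_i\}$, and each of the other $k-1$ approves $\{e_j\}$, with all these candidates distinct. Ties favor the $b_i$.

Sincere PAV elects $a$ and all the $e_j$. A voter who alone drops $a$ obtains both $a$ and $b_i$. If all supporters of $a$ act on this calculation, however, $a$ loses and $n-2k+1$ of them are unrepresented. This violates JR.

## 4 Guarantees That Do Not Survive

Theorem 2 counts the winners of a group collectively. Sincere PAV also ensures that some individual member is well represented. That guarantee can be lost.

**Theorem 3.** *For every $\alpha\ge1$ there are a true profile $P$ and a safe profile $A$ under PAV, with every insincere ballot profitable, such that the outcome violates $\alpha$-EJR+ for $P$. The violation occurs at a level $\ell$ independent of $\alpha$.*

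*Proof sketch.* A large group shares a loser $c$ and is divided into small teams. Each team reports a block of winners and a block of reserve candidates. It drops $c$ and two further winners.

The other voters ensure that whenever $c$ enters, each team either loses one of its two dropped winners or gains its whole reserve. This makes the drop safe. To elect $c$ without triggering a rearrangement, the unknown voters would have to defend the committee more strongly than the cast ballots do. A harmonic inequality shows that they cannot. See Appendix B.

The same tools show that Theorem 2 cannot hold with the original quota.

**Theorem 4.** *There are a true profile $P$ and a safe profile $A$ under PAV, with every insincere ballot profitable, such that the outcome violates PJR for $P$.*

## 5 Conclusions and Future Work

A low RAT-degree need not lead to a disproportional outcome. When voters free-ride safely on ballots already cast, standard rules keep JR exactly, and PAV keeps PJR+ within a factor of two for $n\ge k$. EJR+ survives separately safe drops, but under PAV it can fail by any factor when drops are only safe as a package.

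Our counterexamples are very large and concern worst-case guarantees. We leave open the best factor for PJR+, and whether EJR, which asks for $\ell$ common candidates, survives within a constant factor. The same question remains for EJR+ under the superset criterion. We also do not know whether Theorem 2 has an analogue for Equal Shares.

## Appendix A. Proofs for Section 3

We always process voters in decreasing order. When voter $i$ is processed, all earlier voters still have their cast ballots. Definitions 1 and 2 therefore apply to the current profile.

### Proof of Theorem 1

*Part 1.* Process the voters with $P_i\cap W=\emptyset$, replacing $A_i$ by $P_i$. Suppose the outcome is $W$ before a replacement and $X$ after it. Safety gives $X\cap P_i=\emptyset$. Undoing the replacement deletes only approvals of candidates outside $X$, so $X=W$.

At the end, $\mathcal R$ elects $W$ on a profile in which all truly unrepresented voters are sincere. A violation of JR for $P$ would also be a violation for this profile.

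*Part 2.* Fix $c\notin W$. Process the voters who dropped $c$, adding it back. Before each step the outcome is $W$, so Definition 2 shows that $c$ still loses after it. Independence of losers then shows that the outcome is still $W$.

In the final profile, every true supporter of $c$ approves $c$, and each ballot is contained in the true one. A violation of EJR+ or PJR+ for $P$ involving $c$ would therefore also be a violation for this profile. ∎

The next lemma is the standard swap bound for PAV (cf. [1]).

**Lemma 1.** *If PAV elects $X$ on a profile $A$ and $c\notin X$, then*
$$\sum_{i:\,c\in A_i}\frac1{|A_i\cap X|+1}\le\frac n{k+1}.$$

*Proof.* For each member of $X\cup\{c\}$, consider the score lost by deleting it. Each voter contributes at most $1$ to the sum of these $k+1$ losses. The loss for $c$ is the smallest, because $X$ is optimal. ∎

### Proof of Theorem 2

Let $L$ consist of the last $\lambda$ members of $S$.

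**Step 1: Securing $U$.** Whenever all of $L$ vote for $U$, the outcome contains $U$. Otherwise a missing member of $U$ would make the sum in Lemma 1 at least $\lambda/|U|>n/(k+1)$.

**Step 2: Changing the ballots of $L$.** Starting from $A$, replace all these ballots by $U$, and let $X\supseteq U$ be the outcome. For $i\in L$ we have $A_i\cap W\subseteq U\subseteq X$. So the old ballot gives $X$ at least as much as $W$, while the new ballot gives them the same.

The score of $W$ minus the score of $X$ has therefore not decreased. Since the tie-breaking order is fixed, $X=W$.

**Step 3: Restoring the other members.** Process $S\setminus L$, replacing $A_i$ by $P_i$. Suppose the outcome is $W$ before a replacement and $X$ after it.

Step 1 gives $X\cap P_i\supseteq U\cap P_i=W\cap P_i$. Safety gives $|X\cap P_i|\le|W\cap P_i|$. Hence $X\cap P_i=W\cap P_i$, and so also $X\cap A_i=W\cap A_i$. The replacement thus leaves the score difference between $X$ and $W$ unchanged, and $X=W$. This proves part 1.

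**Step 4: Counting.** Suppose all of $S$ approve $c\notin W$ and $|U|\le\ell-1$. If $|S|\ge\lambda$, Lemma 1 applied to the final profile gives $(|S|-\lambda)/\ell\le n/(k+1)$. This inequality is trivial if $|S|<\lambda$. In both cases,
$$|S|\le\frac{(2\ell-1)n}{k+1}+1<\frac{(2\ell-1)n}{k}+1.$$
This proves part 2. For $n\ge k$, the right side is at most $2\ell n/k$. ∎

## Appendix B. Proofs for Section 4

### B.1 Building Switches into PAV

A *switch system* has a finite set $Z$ of *special* candidates and finitely many switches. Each switch is either off or in one of finitely many positions. Each position has a rational cost, which may be negative.

A *state* $\omega$ sets all the switches, and $\operatorname{cost}(\omega)$ is the total cost of the chosen positions. There are also finitely many *demands*, each concerning a candidate $x\in Z$ and one switch. They are of two kinds:

- $x$ is demanded when the switch is in a given position;
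- $x$ is demanded unless the switch is in a given set $\Pi$ of positions.

A *configuration* is a pair $(\omega,Y)$, where $Y\subseteq Z$ contains every candidate demanded in $\omega$.

**Lemma 2.** *Fix a switch system, a rational $M>0$, and $\varepsilon>0$. There are $C\supsetneq Z$ and $k$ with the following property. For every sufficiently divisible integer $q$, there is a list of fixed ballots that, together with $Mq$ further "free" voters, gives $n\le(1+\varepsilon)kq$.*

*For any free ballots $A_v$, the PAV outcome $X$ is associated with a configuration $(\omega,Y)$, where $Y=X\cap Z$. Put $z_v=|(A_v\cap X)\setminus Z|$ and*
$$\operatorname{val}(\omega',Y')=-\operatorname{cost}(\omega')-|Y'|+\frac1q\sum_v H(|A_v\cap Y'|+z_v).$$
*Then:*

*(a) Let $(\omega',Y')$ be a random configuration, where $\omega'$ equals $\omega$ or arises from it by turning on one switch. Then $\mathbb E\operatorname{val}(\omega',Y')\le\operatorname{val}(\omega,Y)+\varepsilon$.*

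*(b) If every $A_v\subseteq Z$, then $\operatorname{val}(\omega',Y')\le\operatorname{val}(\omega,Y)+\varepsilon$ for every configuration.*

*Proof.* We use ballots with rational weights, where weight $1$ stands for $q$ voters. Let $\tau$ be a large integer. All asymptotic estimates are for $\tau\to\infty$ and are uniform in the free ballots.

**Step 1: Construction.** Replace each position by $\tau$ copies. Repeat each demand of the first kind for every copy of its position, and enlarge each $\Pi$ to include all copies.

For each copy $j$, create blocks $F_j$ and $G_j$ of $t=\tau^5$ candidates each. Put $k=\tau^7$ and create $k$ *fillers*. The fixed ballots are as follows, with each weight spread evenly over the ballots described.

1. For each filler, weight $1$ on its singleton.
2. For each $j$, weight $4t/3$ on pairs with one member in $F_j$ and one in $G_j$.
3. For each two distinct copies $j,j'$ belonging to the same switch, weight $\tau^2$ on pairs with one member in $G_j$ and one in $G_{j'}$.
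4. For each demand, weight $2$. For the first kind, the ballots consist of $x$ and $\tau^2$ members of $F_j$. For the second kind, they consist of $x$ and $\tau^2$ members of each $G_j$ with $j\in\Pi$.
5. For each $j$, a weight $O(\tau^3)$, chosen in Step 2, on the singletons of either $F_j$ or $G_j$.

The total weight is $k+O(\tau^6)$, which gives the bound on $n$. There are $O(\tau^6)$ non-fillers, so any set of them can be completed to a committee by fillers.

Let $\Phi(X)$ be the score from the fixed ballots. Type 1 contributes $k$ minus the number of non-fillers in $X$. The free ballots contribute between $0$ and $MH(k)=O(\log\tau)$.

**Step 2: Pure committees.** Call a committee *pure* if it meets each $F_j\cup G_j$ in exactly $F_j$ or exactly $G_j$. In the latter case, call $j$ *on*. Let $h$ count the pairs of copies that are on and belong to the same switch.

If $h=0$, the committee defines a state $\omega$. Suppose also that its special part $Y$ contains all demanded candidates. Each active demand then contributes $2$, and each inactive demand contributes $2H(\tau^2)+O(\tau^{-2})$. There are $O(\tau)$ demands.

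Thus types 1–4 contribute a constant, minus $|Y|$, plus a rational term $O(\tau^3)$ for each copy that is on, plus $o(1)$. Choose the weights of type 5 so that each such term becomes minus the cost of its position. For a number $K$ independent of the committee, we get
$$\Phi=K-\operatorname{cost}(\omega)-|Y|+o(1).\tag{1}$$

If $h\ge1$, then $O(h)$ copies are on. Relative to the additive formula, type 3 loses $\tau^2h/2$ and type 4 gains at most $O(h\log\tau)$. Hence $\Phi\le K-\tau^2/4$.

**Step 3: The winner is nearly pure.** Suppose $X$ contains fractions $f$ of $F_j$ and $g$ of $G_j$. The type 2 score for $j$, minus the number of seats these blocks use, is
$$\tfrac{4t}3\left(f+g-\tfrac12fg\right)-t(f+g)=\tfrac t3(f+g-2fg).\tag{2}$$

Let $e_j$ be the least number of insertions and deletions that make this pair of blocks pure. By symmetry, assume $e_j=t(1-f+g)\le t$. Then
$$1-(f+g-2fg)=(1-f)+g-2(1-f)g\ge\frac{e_j}{2t}.$$
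So making the pair pure raises (2) by at least $e_j/6$.

Each block candidate is approved by weight $O(\tau^{-2})$ of types 3–5. Let $X^\circ$ be obtained by making every pair pure and adjusting the fillers, and put $e=\sum_je_j$. It follows that $\Phi(X^\circ)\ge\Phi(X)+e/7$.

Optimality of $X$ now gives $e=O(\log\tau)$. Hence types 3–5 give $X$ and $X^\circ$ the same score up to $o(1)$.

Compare $X$ with a pure committee that contains $Z$ and has every copy off. By Step 2, $X^\circ$ must have $h=0$. Let $\omega$ be its state.

If a demanded candidate were missing from $X$, adding it would gain at least $2-o(1)$. Some filler can be removed at a loss of $1+O(M/k)$, since each free voter's marginal contributions sum to at most $1$. This would contradict optimality. Thus $(\omega,X\cap Z)$ is a configuration.

**Step 4: Comparisons.** For (b), compare $X$ with a pure committee representing $(\omega',Y')$. Use $\Phi(X)\le\Phi(X^\circ)$ and (1).

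For (a), construct a random committee $X'$ as follows. If a switch is turned on, choose a uniform copy $j$ of its new position, and exchange $F_j$ and $G_j$ along a fixed bijection. Replace $Y$ by $Y'$. Restore the size by adding $O(1)$ fillers, or by removing $O(1)$ uniformly chosen fillers.

The exchange preserves (2). By Step 3, $\Phi$ therefore changes as prescribed by (1), up to $o(1)$.

Every non-special member of $X$ is removed with probability at most $1/\tau$. Suppose voter $v$ loses $\zeta$ of her $z_v>0$ non-special winners. By concavity, this costs at most
$$H(z_v)-H(z_v-\zeta)\le\frac{\zeta}{z_v}H(z_v),$$
whose expectation is at most $H(k)/\tau=o(1)$. If $z_v=0$, there is no such loss. Since $X'$ never outscores $X$, (a) follows for large $\tau$. ∎

### B.2 A Harmonic Inequality

Fix $b=10^4$, so that $9.7<H(b)<10$. For $s=1,\dots,r$, take a set $B_s$ of $b$ candidates and two candidates $d_s^0,d_s^1$, all distinct. Let $Y_0$ consist of all these candidates.

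For $j=(\pi,\nu)\in\{0,1\}^r\times\{0,1\}^r$, say that $j$ *removes* $B_s$ if $\pi_s=1$, and that it removes $d_s^{\nu_s}$ for every $s$. The next lemma says that no ballot resists a random removal more strongly than a ballot $B_s$ does.

**Lemma 3.** *Let $T\subseteq Y_0$ have size $a$, and let $a'$ count its members that survive a uniformly random $j$. Then $\mathbb E[H(a)-H(a')]\le H(b)/2$.*

*Proof.* Split $T$ into the components $T\cap B_s$ and $T\cap\{d_s^0,d_s^1\}$. They behave independently. In each component, the numbers removed and surviving have the same distribution.

Since $H(x)+H(a-x)\ge H(a)$, we have
$$\mathbb EH(a')\ge H(a)/2.\tag{3}$$
This settles the case $a\le b$. Assume $a>b$.

Suppose first that some component has size $z\ge a/2$. It lies in some $B_s$, and $H(z)\ge4$. Put $y=a-z\le z$. If this component survives, the loss is at most $y/z$. If it is removed, (3) applied to the other components bounds the expected loss by $H(z)+y/z-H(y)/2$.

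Concavity gives $H(y)\ge(y/z)H(z)\ge4y/z$. The overall expected loss is therefore at most
$$\frac{H(z)}2+\frac yz-\frac{H(y)}4\le\frac{H(b)}2.$$

Otherwise, the components can be divided into two parts, each of size at least $a/3$. Each part keeps at least half its members with probability at least $1/2$. Hence $\Pr[a'<a/6]\le1/4$.

Also, $a'$ is symmetric about $a/2$ and has variance at most $ab/4$. Chebyshev's inequality and symmetry give $\Pr[a'<a/6]\le2b/a$. Since $H(x)/x$ is decreasing, the expected loss is at most
$$\ln6+\min\left\{\tfrac14,\tfrac{2b}a\right\}H(a)\le\ln6+\frac{H(8b)}4\le\ln6+\frac{H(b)+\ln8}4<\frac{H(b)}2.\qquad∎$$

By concavity, the bound remains valid if the voter has further approved winners that are not removed.

### B.3 Proof of Theorem 3

**Step 1: Construction.** Take an integer $M\ge2\alpha(b+3)$, and put
$$r=110M,\qquad \rho=2b+4,\qquad \gamma=\frac1{100r},\qquad \varepsilon=\frac\gamma2.$$
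The special candidates are $Y_0$, a candidate $c$, and, for each $s$, a candidate $g_s$ and a set $R_s$ of $\rho$ candidates. Write $D_s=\{c,d_s^0,d_s^1\}$.

The fixed voters of Lemma 2 vote first and sincerely. The $Mq$ free voters form $r$ equal teams. Team $s$ has the true ballot $B_s\cup R_s\cup D_s$. In each team, $\gamma q$ voters are sincere, and these vote at the very end. The others report $B_s\cup R_s$.

There are $r+1$ switches.

- The *main switch* has positions $j=(\pi,\nu)$. Each member of $Y_0$ is demanded unless the position removes it. Every position demands $c$ and all the $g_s$.
- For each $s$, *trigger $s$* has one position, of cost $-\rho-\frac12$. It demands $D_s\cup R_s\cup\{g_s\}$.

Let $Y_j$ be the demanded set when the main switch is in position $j$ and all triggers are off. We identify $Y_0$ and the $Y_j$ with their configurations and call them *basic*. Note that $|Y_j|-|Y_0|=1-b|\pi|$, where $|\pi|=\sum_s\pi_s$.

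Choose the main switch's costs so that, on the cast ballots, every $Y_j$ has value exactly $\gamma$ below $Y_0$. These costs do not depend on $q$.

In passing from $Y_0$ to a uniform $Y_j$, each insincere voter loses $H(b)/2$ in expectation, and no sincere free voter gains. Therefore
$$\mathbb E\big[-\operatorname{cost}(j)-|Y_j|+|Y_0|\big]\ge-\gamma+\left(M-\tfrac1{100}\right)\frac{H(b)}2\ge\frac{MH(b)}2-\frac1{10}.\tag{4}$$
Now apply Lemma 2.

**Step 2: All possible outcomes.** Let the free ballots be arbitrary, and let $(\omega,Y)$ be the winning configuration.

We first show that *if the main switch is off, then $c\notin Y$*. Suppose otherwise. Turn the switch to a uniform position $j$, add all the $g_s$, and delete what $j$ removes, except for candidates demanded by a trigger.

A team whose trigger is on already has $g_s$. Every other team loses one $d$-candidate, which offsets adding $g_s$. So the size changes by at most $-b|\pi|$, one less than in (4).

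By Lemma 3, the free ballots lose at most $MH(b)/2$ in expectation. The expected value thus rises by at least $9/10$, contradicting Lemma 2(a).

Now fix a team $s$, and write $\beta=|Y\cap(B_s\cup R_s)|$ and $\delta=|Y\cap D_s|$. There are three cases.

- *The main switch is off.* Then $c\notin Y$, all triggers are off, and $\delta=2$. If $|Y\cap R_s|\ge2$, turning on trigger $s$ adds at most $\rho$ candidates and gains at least $1/2$. Hence $\beta\le b+1$.
- *The main switch is on and trigger $s$ is off.* If $Y$ contains the removed $d$-candidate of team $s$ or a member of $R_s$, turning on the trigger again gains at least $1/2$. Hence $\delta=2$ and $\beta\le b$.
- *Both are on.* Then $\delta=3$ and $\beta\ge\rho$.

Every possible outcome therefore satisfies
$$(\delta=2\text{ and }\beta\le b+1)\quad\text{or}\quad(\delta=3\text{ and }\beta\ge\rho).\tag{5}$$

**Step 3: Safety.** Compared with the report $B_s\cup R_s$, the true ballot adds $\psi=H(\beta+\delta)-H(\beta)$ to a committee's score.

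Within each case of (5), $\psi$ is strictly decreasing in $\beta$. It is at least $2/(b+3)$ in the first case, and at most $3/(\rho+1)<2/(b+3)$ in the second. So among possible outcomes, a larger true utility $\beta+\delta$ implies a strictly smaller $\psi$.

Fix a member of team $s$ and arbitrary ballots for the other free voters. Let $X$ win when she is sincere, and let $X'$ win when she drops $D_s$. Adding the two optimality inequalities gives $\psi(X)\ge\psi(X')$. Hence her utility at $X$ is at most her utility at $X'$, and the drop is safe.

**Step 4: The realized outcome.** Consider the cast profile. Allow one insincere voter to become sincere, and allow the sincere free voters to delete approvals outside their sets $D_s$. We claim that every such profile has a basic winning configuration.

Compare a non-basic configuration with the basic one having the same setting of the main switch. Call team $s$ *affected* if the two differ on its candidates other than $c$, counting $g_s$.

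Each affected team lowers $-\operatorname{cost}(\omega)-|Y|$ by at least $1/2$. Its voters gain at most $(M/r)H(b+\rho+3)<1/10$. If $c$ is present with the main switch off, it costs another $1$ and brings at most $1/100+1/q\le1/50$ from unaffected teams. So the non-basic configuration is worse by more than $\varepsilon$, and Lemma 2(b) proves the claim.

On the cast profile itself, $Y_0$ leads the other basic configurations by $\gamma>\varepsilon$, so it wins. Thus $c$ loses, and each of its $Mq$ free supporters approves exactly $b+2$ winners. Since $n\le2kq$,
$$Mq\ge\alpha(b+3)\frac nk.$$
This violates $\alpha$-EJR+ at level $\ell=b+3$.

**Step 5: Profitability.** Fix an insincere voter $v$ of team $s$. Let the sincere members of that team delete their approvals in $B_s\cup R_s$, one at a time. Each resulting profile gives a completion for $v$. By Step 4, each winner has $\delta=2$ and $\beta\in\{0,b\}$.

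Initially $\beta=b$. At the end, the basic configurations with $\pi_s=1$ have gained $\gamma(H(b+2)-H(2))>2\gamma$ relative to all other basic configurations. By Lemma 2(b), the winner then has $\beta=0$.

Consider the profile just before the first such winner appears. Deleting one approval lowers every unscaled PAV score by an amount between $0$ and $1$. So in this profile, a committee with $(\beta,\delta)=(0,2)$ trails the winner by at most $1$.

If $v$ now becomes sincere, that committee gains $3/2$. Every committee with $(\beta,\delta)=(b,2)$ gains less than $1/2$. By Step 4, the new winner has $(\beta,\delta)=(0,2)$. In this completion, $v$ gets $b+2$ winners by dropping and only $2$ by voting sincerely. ∎

### B.4 Proof of Theorem 4

Use the notation of B.2 with $r=1$. Put $\ell=b+3$, $\gamma=1/(1000\ell)$ and $\varepsilon=\gamma/2$. Let $Z=Y_0\cup\{c\}\cup R$, where $|R|=10\ell$.

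There is one switch, with positions $j=(\pi,\nu)$. Each member of $Y_0$ is demanded unless the position removes it. Every position demands $c$ and all of $R$. Let $Y_j$ be the demanded set in position $j$.

After the fixed voters come two groups of free voters.

- The *early* group has $(\ell-\frac1{20})q$ voters who sincerely approve $Z$.
- The *late* group has $q/10$ voters with true ballot $Y_0\cup\{c\}$. The last $\gamma q$ are sincere, and the others report $B_1$.

Choose costs so that each $Y_j$ has value $\gamma$ below $Y_0$ on the cast ballots, and apply Lemma 2. We claim that for arbitrary late ballots, the winner's special part $Y$ is $Y_0$ or some $Y_j$.

If the switch is on, an undemanded candidate costs $1$ and brings at most $1/10$ from each group. Lemma 2(a) excludes it.

Suppose the switch is off and $Y\supsetneq Y_0$. Each extra candidate costs $1$ and brings at most $1-\frac1{20\ell}$ from the early group. Move to a uniform $Y_j$, which keeps all the extra candidates. By Lemma 3 and the choice of costs, the expected value rises by at least
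$$\frac1{20\ell}-\gamma+\left(\frac1{10}-\gamma\right)\frac{H(b)}2-\frac1{10}\cdot\frac{H(b)}2\ \ge\ 44\gamma\ >\ \varepsilon.$$
This contradicts Lemma 2(a) and proves the claim.

An insincere voter therefore always has exactly two dropped winners, and either $0$ or $b$ reported winners. Safety follows as in Step 3 of B.3. Profitability follows as in Step 5, with the last $\gamma q$ voters deleting their approvals in $B_1$.

By Lemma 2(b), the realized special part is $Y_0$. The free voters number $(\ell+\frac1{20})q\ge\ell(1+\varepsilon)q\ge\ell n/k$, and they all approve the $\ell$ candidates in $Y_0\cup\{c\}$. Their true ballots together contain only $|Y_0|=\ell-1$ winners. This violates PJR. ∎
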